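# Parameterised Hardness of Learning Monotone Formulas by Monotone Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a monotone formula can be while remaining hard to learn by monotone circuits, in the distribution-free PAC model with random examples.

1. Assume that W[1] has no randomised fixed-parameter algorithms, and let $s(n)$ be computable and nondecreasing. Then monotone formulas of size $s(n)$ can be learned by monotone circuits in polynomial time if and only if $s$ is bounded.
2. Assume the Randomised Exponential-Time Hypothesis (rETH), and fix a polynomial bound on the hypothesis size. Then learning takes time $n^{\Omega(\log s)}$ for every sufficiently large constant $s$, and for every smoothly growing $s(n)\le n$.
3. Given $N$ bits of labelled examples, it is W[1]-hard under randomised reductions, with parameter $s$, to distinguish monotone formula size at most $s$ from monotone circuit size above $N^{1-\varepsilon}$.

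Cavalar, de Rezende, Gray and Santhanam proved rETH-hardness for formulas of size $(\log n)^{O(\log\log n)}$, and their lifting theorem cannot reach sizes below $\log n$. We prove a lifting theorem with a constant-size gadget. It turns Resolution width $w$ into monotone circuit size $w^D$, for any prescribed constant $D$, regardless of the number of variables.

## 1 Introduction

**Learning.** A monotone formula of size $s$ on $n$ variables can be learned in time $n^{O(s)}$ by trying every candidate. A learner allowed to output any monotone circuit might do much better, since it need not locate the relevant variables. Could it run in time $f(s)\cdot n^{O(1)}$ for some function $f$?

Reductions from standard worst-case problems have mostly required weak hypotheses when the target is small. Examples are the W[2]-hardness of properly learning juntas [AKL09], and the lower bounds for learning juntas and monotone juntas by DNFs [KST23, Bsh23]. Lower bounds against unrestricted hypotheses use cryptographic or average-case assumptions; see [Var26] for a recent one.

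Cavalar, de Rezende, Gray and Santhanam [CdRGS26] handled monotone circuits of arbitrary depth. Under rETH, they obtained a time lower bound of $n^{\Omega(\log n)}$ for targets of size $n$, and of $n^{\Omega(\log\log n)}$ for targets of size $(\log n)^{O(\log\log n)}$. We ask how far this tradeoff extends towards smaller targets.

**Meta-Complexity.** The associated decision problem asks for the size of the smallest circuit consistent with a list of labelled examples. For general circuits, NP-hardness results appear in [ILO20, Hir22]. For monotone circuits and $N$-bit lists, [CdRGS26] showed that an $N^{1-\varepsilon}$ approximation is rETH-hard. In their instances the small formula grows with the dimension. This leaves open whether such an approximation is fixed-parameter tractable.

**Lifting.** Their reduction uses lifting from Resolution width to monotone circuit size [GGKS20, dRV25]. The version they need is nontrivial only when the index gadget has size $m=\Omega(\log n)$. Each bit of a positive example equals 1 with probability at most $1/m$, so every consistent formula reads at least $m$ bits. Smaller targets therefore need smaller gadgets.

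Constant-size gadgets are available for lower bounds on monotone *formulas*, starting from other complexity measures [GP18, PR17]. However, the disperser property behind the usual simulation arguments fails for index gadgets of sublogarithmic size [BK23].

### 1.1 Our Results

Our first theorem gives the exact boundary of polynomial-time learnability. Its assumption follows from rETH.

**Theorem 1.1.** *Assume that W[1] has no randomised fixed-parameter algorithms.*

1. *Monotone formulas of size $s$ cannot be PAC-learned by monotone circuits in time $f(s)\cdot n^{O(1)}$, for any computable $f$.*
2. *For computable nondecreasing $s(n)$, monotone formulas of size $s(n)$ can be PAC-learned by monotone circuits in polynomial time if and only if $s$ is bounded.*

A monotone formula of size $s$ is a monotone $s$-junta, and it has a monotone DNF with at most $2^s$ terms. The lower bounds therefore also hold for monotone juntas and monotone DNFs.

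Call $s(n)$ *smooth* if it is nondecreasing, is computable in time $\mathrm{poly}(n)$, and satisfies $s(n)\le n$ and $s(2n)\le s(n)^2$ for large $n$. Constant functions are smooth.

**Theorem 1.2.** *Assume rETH. For every $c\ge1$ there are $\delta>0$ and $s_0$ with the following property. If $s$ is smooth and $s(n)\ge s_0$ for large $n$, then monotone formulas of size $s(n)$ cannot be learned by monotone circuits of size $n^c$ in time $n^{\delta\log s(n)}$, even to accuracy $1/2+n^{-c}$.*

For hypotheses of polynomial size, this gives both time bounds of [CdRGS26], and the bound $n^{\Omega(\log\log n)}$ now holds for targets of size $\log n$. Their theorems also allow certain superpolynomial hypothesis sizes, which ours do not. We leave open the gap between $n^{\Omega(\log s)}$ and the upper bound $n^{O(s)}$.

**Theorem 1.3.** *Fix $\varepsilon>0$. Given $s$ and a list of labelled examples of total length $N$, consider the problem of distinguishing these two cases:*

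- *some monotone formula of size at most $s$ agrees with all the examples;*
- *no monotone circuit of size at most $N^{1-\varepsilon}$ agrees with more than 51% of them.*

*With parameter $s$, this problem is W[1]-hard under randomised reductions. Under rETH it needs time $N^{\Omega_\varepsilon(\log s)}$ for every sufficiently large constant $s$.*

A list consistent with any monotone function has a consistent monotone DNF of size at most $N$. The gap thus covers nearly the whole range of possible sizes.

All three results rest on Theorem 3.1, our lifting theorem with a constant-size gadget.

### 1.2 Technical Overview

**Overall approach.** We follow the plan of [CdRGS26], which builds on Atserias and Müller [AM20]. From an instance of $k$-Clique we construct a CNF. It has a refutation of depth $O(k)$ if there is a clique, and it needs polynomial width otherwise. This step adapts their construction. After lifting with a constant-size gadget, the first case gives a monotone formula of size $2^{O(k)}$. The main work is the circuit lower bound in the second case.

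**Approximating gates by juntas.** We use Razborov's approximation method [Raz85]. An approximator is an arbitrary rectangle on at most $w$ coordinates, subject to one condition: none of the gadget outputs it produces is a position from which the adversary survives the width game. Combining two approximators may double the number of coordinates. We show that, from a rectangle on $t$ coordinates, one coordinate can be eliminated with error $t^{-D-1}$.

Related junta theorems are known for independent sets in product graphs [DFR08, FR18]. The version in [FR18] that keeps the junta exactly independent has tower-type bounds. We need a polynomial error with an arbitrarily large exponent. We also need to treat exponentially many gadget outputs at once.

**The entropy inequality.** If a coordinate cannot be eliminated, there is a large fractional matching of offending pairs $(x,y)$. We replace it by one of maximum entropy and sample a point $u$ between $x$ and $y$. For a suitable coordinate, $u$ is confined to a small set, so it is far from its reference distribution. On the other hand, we prove that $u$ is much closer to its reference distribution than $x$ and $y$ are to theirs. This bounds the size of the matching.

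The same inequality controls how much the gadget output reveals about $x$ and $y$, which avoids a union bound over outputs. It is a discrete relative of Conforti's entropy estimates along Schrödinger bridges [Con19]. Our proof is self-contained.

## 2 Preliminaries

We write $\log$ for the binary logarithm, $\mu$ for uniform measure, and $x_{-i}$ for the tuple $x$ without its $i$th entry.

### 2.1 Basic Complexity

Monotone circuits have binary AND and OR gates, and may use constants. The size of a circuit is its number of gates. The size of a formula is its number of leaves.

A *$c$-learner* receives random examples from an arbitrary distribution on $\{0,1\}^n$, labelled by the target. With probability at least $2/3$, it outputs a monotone circuit of size at most $n^c$ and accuracy at least $1/2+n^{-c}$. A polynomial-time PAC-learner that outputs monotone circuits is a $c$-learner for some $c$.

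The assumption of Theorem 1.1 says that $k$-Clique on $v$ vertices has no bounded-error algorithm running in time $f(k)v^{O(1)}$ with $f$ computable. We use rETH through the following consequence [IPZ01]: for some $\eta>0$, no bounded-error algorithm decides 3-colourability of $\ell$-vertex graphs in time $O(2^{\eta\ell})$.

### 2.2 Relative Entropy

For a distribution $Q$ and a reference distribution $P$ on a finite space, write
$$K(U\mid V)=\mathbb E_Q\ln\frac{Q(U\mid V)}{P(U\mid V)}.$$
The unconditional version is $K(U)$. We use nonnegativity, the chain rule, data processing, and the following standard facts.

- **(K1)** If $U$ is independent of $V'$ given $V$ under $P$, then $K(U\mid V)\le K(U\mid V,V')$. Equality holds if the same independence holds under $Q$.
- **(K2)** If $Q(U\in M)=1$, then $K(U)\ge\ln(1/P(U\in M))$.
- **(K3)** For every set $M$ and every function $\phi$ of $U$ with $|\phi|\le1$,
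$$Q(U\in M)\le\frac{K(U)+1}{\ln(1/P(U\in M))},\qquad |\mathbb E_Q\phi-\mathbb E_P\phi|\le8K(U)+\tfrac18\mathbb E_P\phi^2.$$

Both bounds in (K3) follow from $\mathbb E_Q\psi\le K(U)+\ln\mathbb E_Pe^\psi$. For the first, take $\psi=\mathbf 1_M\ln(1/P(U\in M))$. For the second, take $\psi=\pm\phi/8$.

### 2.3 Expander Graphs

Let $\Gamma:[v^2]\times[v]\times\{0,1\}^3\to[v^2]$. We view it as a bipartite graph in which each *slot* $(b,p)\in[v^2]\times[v]$ is adjacent to the *blocks* $\Gamma(b,p,\gamma)$. We say that $\Gamma$ *expands* if every set $T$ of at most $2v$ slots has at least $2|T|$ neighbours.

**Lemma 2.1.** *A uniformly random $\Gamma$ expands with probability $1-O(1/v)$.*

*Proof.* The failure probability is at most $\sum_{j=1}^{2v}v^{3j}v^{4j}(2j/v^2)^{8j}\le\sum_{j\ge1}(4^8/v)^j$. ∎

### 2.4 Proof Complexity

A CNF $F$ has *depth* at most $d$ if a decision tree of depth $d$ always reaches a partial assignment that falsifies a clause. It is *$W$-consistent* if there is a nonempty family $\mathcal H$ of partial assignments such that:

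- **(H1)** no member falsifies a clause;
- **(H2)** every restriction of a member is a member;
- **(H3)** every member assigning fewer than $W$ variables extends, within $\mathcal H$, to any given variable.

Up to an additive constant for bounded clause width, $W$-consistency is equivalent to the absence of Resolution refutations of width $W$ [AD08]. We work directly with $\mathcal H$.

## 3 Lifting with a Constant-Size Gadget

### 3.1 The Lifted Distributions

Let $\mathcal X=[m]\times\{0,1\}$ be the set of *literals* and $\mathcal Y=\{0,1\}^m$ the set of *tables*. We identify a table $y$ with the set of literals $\{(j,y_j):j\in[m]\}$. The gadget is
$$g((j,\beta),y)=y_j\oplus\beta.$$
For a set of literals, the operation $\oplus1$ flips all their bits, and $\oplus0$ does nothing. Thus $g(x,y)=z$ exactly when $x\in y\oplus z$.

On tuples, we apply $g$, $\oplus$, $\in$ and $\subseteq$ coordinatewise. A rectangle $A\times B$ *realises* the pattern $z$ if $g(x,y)=z$ for some $(x,y)\in A\times B$.

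For a CNF $F$, introduce one input bit for each pair $(C,\xi)$, where $C$ is a clause and $\xi\in\mathcal X^{\mathrm{vars}(C)}$. Given $x\in\mathcal X^{\mathrm{vars}(F)}$ and $y\in\mathcal Y^{\mathrm{vars}(F)}$, define two inputs:

- $\mathrm{pos}(x)$ sets the bit $(C,\xi)$ to 1 exactly when $\xi=x_{\mathrm{vars}(C)}$;
- $\mathrm{neg}(y)$ sets it to 1 exactly when $g(\xi,y_{\mathrm{vars}(C)})$ satisfies $C$.

This is the usual construction [GGKS20], with a signed index gadget.

**Theorem 3.1.** *For every $D\ge1$ there are a power of two $m$ and a constant $w_0$ such that the following hold for every CNF $F$.*

1. *If $F$ has depth at most $d$, then a monotone formula of size at most $(4m)^d$ accepts every $\mathrm{pos}(x)$ and rejects every $\mathrm{neg}(y)$.*
2. *Let $w\ge w_0$ be an integer. If $F$ is $2w$-consistent and its clauses have width at most $w$, then every monotone circuit $\Phi$ of size $S$ satisfies, for uniform $x$ and $y$,*
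$$\Pr[\Phi(\mathrm{pos}(x))=1]-\Pr[\Phi(\mathrm{neg}(y))=1]\le S\,w^{-D}.$$

The first item is standard. We prove both in Section 3.4.

### 3.2 Bridges

Let $m=rq$ with $r,q\ge2$, and divide the $m$ positions into $r$ rows of length $q$. A *transversal* is a set consisting of one literal from each row. Let $\mathcal U$ consist of all transversals and all singletons of literals.

Fix $\theta\in(0,1)$. The reference distribution $P$ is generated as follows.

1. Choose a uniform table $y$.
2. Choose a uniform transversal $\tau\subseteq y$, and then a uniform literal $x\in\tau$.
3. Put $u=\{x\}$ with probability $\theta$, and $u=\tau$ otherwise.

Under $P$, the pair $(x,y)$ is uniform subject to $x\in y$, and $x$ and $y$ are independent given $u$. Flipping all bits preserves $P$. We also write $P$ for the product of independent copies.

A *bridge* on $t$ coordinates is a probability distribution on $\mathcal X^t\times\mathcal U^t\times\mathcal Y^t$ of the form
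$$Q(x,u,y)=f(x)\,h(y)\,P(x,u,y),\qquad f,h\ge0.$$

**Lemma 3.2.** *For every $L>2$ there are powers of two $r,q$ and a number $\theta$ such that every bridge, on any number of coordinates, satisfies*
$$L\,K(u)\le K(x)+K(y).$$

*Proof.* Appendix A chooses the parameters and proves the case of one coordinate. We deduce the general case.

By the chain rule and (K1),
$$K(x\mid u)\ge\sum_iK(x_i\mid u),\qquad K(u\mid x)\le\sum_iK(u_i\mid u_{-i},x).$$
Under $Q$, the law of $(x,u)$ is $f(x)\,\mathbb E_P[h\mid u]\,P(x,u)$. Hence $u_i$ is independent of $x_{-i}$ given $(u_{-i},x_i)$, under both $P$ and $Q$. We may therefore replace $x$ by $x_i$ in the last sum. Using the chain rule again,
$$
\begin{aligned}
K(x)-K(u)&=K(x\mid u)-K(u\mid x)\\
&\ge\sum_i\big[K(x_i\mid u_i,u_{-i})-K(u_i\mid x_i,u_{-i})\big]\\
&=\sum_i\big[K(x_i\mid u_{-i})-K(u_i\mid u_{-i})\big].
\end{aligned}
$$
The same bound holds with $y$ in place of $x$.

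Conditioned on $u_{-i}$, the law of $(x_i,u_i,y_i)$ under $Q$ is proportional to
$$\mathbb E_P[f\mid x_i,u_{-i}]\cdot\mathbb E_P[h\mid y_i,u_{-i}]\cdot P(x_i,u_i,y_i).$$
This is a bridge on one coordinate. Adding the two bounds and applying that case gives
$$K(x)+K(y)-2K(u)\ge(L-2)\sum_iK(u_i\mid u_{-i})\ge(L-2)K(u),$$
where the last step uses (K1) and the chain rule. ∎

### 3.3 Eliminating a Coordinate

Fix $L=8D+10$ and the parameters given by Lemma 3.2. The bound in the next lemma does not depend on the number of patterns.

**Lemma 3.3.** *Let $A\subseteq\mathcal X^t$, $B\subseteq\mathcal Y^t$, $Z\subseteq\{0,1\}^t$ and $M\subseteq\mathcal U^t$. Join $x\in A$ to $y\in B$ when $g(x,y)\in Z$. Suppose that for every edge $(x,y)$, every $u\in\mathcal U^t$ with $x\in u\subseteq y\oplus g(x,y)$ belongs to $M$. Then this graph has a vertex cover $A_0\cup B_0$ with*
$$\mu(A_0)+\mu(B_0)\le P(M)^{(L-2)/2}.$$

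*Proof.* Let $\epsilon$ be the least weight of a vertex cover, and assume $\epsilon>0$. By max-flow min-cut, there is a probability distribution $\nu$ on the edges whose two marginals are pointwise at most $\mu/\epsilon$.

We first replace $\nu$ by a distribution of product form. For positive functions $f$ on $A$ and $h$ on $B$, let $Q(x,y)$ be proportional to $f(x)h(y)$ on the edges. Consider
$$\Lambda=\ln\sum_{\text{edges }(x,y)}f(x)h(y)-\mathbb E_\nu\ln\big(f(x)h(y)\big)$$
as a function of the vector $\zeta=(\ln f,\ln h)$. It is smooth and nonnegative. Its gradient is the difference between the marginals of $Q$ and those of $\nu$. At a minimiser of $\Lambda+\eta\sqrt{1+\|\zeta\|^2}$, this gradient has norm at most $\eta$. So we can choose $f,h$ such that
$$K(x)+K(y)\le2\ln(1/\epsilon)+o(1)\qquad\text{as }\eta\to0.\tag{1}$$

Extend $f,h$ by zero. Put $z=g(x,y)$ and sample $u$ from $P(u\mid x,y\oplus z)$. The joint law satisfies
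$$Q(x,y,z,u)\ \propto\ \mathbf 1_Z(z)\,P(u)\cdot f(x)P(x\mid u)\cdot h(y)P(y\mid u\oplus z).\tag{2}$$
Write $K(\cdot\mid z)$ for the average divergence of the conditional law from the corresponding marginal of $P$. Thus $K(U\mid z)=K(U)+I(U;z)$, where $I$ is mutual information under $Q$.

By (2), the law of $x$ given $(u,z)$ depends only on $u$. The law of $y$ given $(u,z)$ depends only on $u\oplus z$. Data processing and the symmetry of $P$ give
$$I(x;z)\le K(u\mid z),\qquad I(y;z)\le K(u\oplus z\mid z)=K(u\mid z).$$
For each fixed $z$, the triple $(x,u,y\oplus z)$ is a bridge. Lemma 3.2 yields
$$L\,K(u\mid z)\le K(x\mid z)+K(y\mid z)\le K(x)+K(y)+2K(u\mid z).$$
Finally, $u$ always lies in $M$, so $K(u\mid z)\ge\ln(1/P(M))$ by (K2). Combining this with (1) and letting $\eta\to0$ gives $(L-2)\ln(1/P(M))\le2\ln(1/\epsilon)$. ∎

For $A\subseteq\mathcal X^t$, define
$$A^\uparrow=\{u\in\mathcal U^t:x\in u\text{ for some }x\in A\}.$$
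Let $M_i$ be the set of all $u_{-i}$ for which membership in $A^\uparrow$ depends on $u_i$. The next proof adapts the usual bound on the total influence of a monotone function.

**Lemma 3.4.** *There is $t_0$, depending only on $r,q,\theta$, such that for all $t\ge t_0$ and all $A\subseteq\mathcal X^t$, some $i$ has $P(M_i)\le t^{-1/4}$.*

*Proof.* Let $e_i=1/(1-\theta)$ if $u_i$ is a transversal, and $e_i=-1/\theta$ otherwise. Under $P$, these variables are independent, with mean zero and variance $1/(\theta(1-\theta))$.

Fix $u_{-i}$. There is a set $R\subseteq\mathcal X$ such that $u\in A^\uparrow$ exactly when $u_i$ meets $R$. Therefore
$$\mathbb E_P[\mathbf 1_{A^\uparrow}e_i\mid u_{-i}]=P(\tau_i\cap R\ne\emptyset)-P(x_i\in R)=P(\tau_i\cap R\ne\emptyset,\ x_i\notin R)\ge0.$$
If $u_{-i}\in M_i$, then $\emptyset\ne R\ne\mathcal X$. Since $r\ge2$, there are literals $\xi\in R$ and $\xi'\notin R$ in different rows. The displayed probability is then at least $P(\xi\in\tau_i,\ x_i=\xi')=1/(4q^2r)$. By Cauchy–Schwarz,
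$$\frac1{4q^2r}\sum_iP(M_i)\le\mathbb E_P\Big[\mathbf 1_{A^\uparrow}\sum_ie_i\Big]\le\sqrt{\frac t{\theta(1-\theta)}}.$$
Hence $\min_iP(M_i)=O(t^{-1/2})$. ∎

**Lemma 3.5.** *Let $t\ge t_0$, $A\subseteq\mathcal X^t$ and $B\subseteq\mathcal Y^t$. There are a coordinate $i$ and a rectangle $A'\times B'$ on the other coordinates such that:*

1. $\mu\{x\in A:x_{-i}\notin A'\}+\mu\{y\in B:y_{-i}\notin B'\}\le t^{-D-1}$;
2. *whenever $A'\times B'$ realises a pattern, $A\times B$ realises both of its extensions to coordinate $i$.*

*Proof.* Take $i$ from Lemma 3.4. Let $Z$ be the set of patterns on the other coordinates that have an extension not realised by $A\times B$. We verify the hypothesis of Lemma 3.3 for the projections of $A$ and $B$, with this $Z$ and with $M=M_i$.

Consider an edge $(x_{-i},y_{-i})$. Extend its endpoints to $x\in A$ and $y\in B$, and extend its pattern to an unrealised pattern $z$. Suppose $x_{-i}\in u_{-i}\subseteq(y\oplus z)_{-i}$. The choice $u_i=\{x_i\}$ puts $u$ in $A^\uparrow$. A choice $u_i\subseteq y_i\oplus z_i$ puts it outside, since any $x'\in A$ with $x'\in u$ would have $g(x',y)=z$. Thus $u_{-i}\in M_i$.

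Lemma 3.3 gives a vertex cover of weight at most $t^{-(L-2)/8}=t^{-D-1}$. Delete it from the two projections to obtain $A'$ and $B'$. ∎

### 3.4 Proof of Theorem 3.1

**Upper bound.** Take a decision tree for $F$ with no repeated queries on a path. Replace each query by an OR over all $\xi\in\mathcal X$ of an AND over the two answers, recording $\xi$ for the queried variable. At a leaf that falsifies $C$, use the input bit indexed by $C$ and the recorded literals. The formula has at most $(4m)^d$ leaves.

On $\mathrm{pos}(x)$, choosing $\xi=x_i$ at each OR leads only to leaves of value 1. On $\mathrm{neg}(y)$, choosing the answer $g(\xi,y_i)$ at each AND leads only to leaves of value 0.

**Lower bound.** Put $w_0=t_0$, and let $\mathcal H$ witness $2w$-consistency. An *approximator* is a triple $(J,A,B)$, where $J$ is a set of variables, $A\subseteq\mathcal X^J$, $B\subseteq\mathcal Y^J$, and $A\times B$ realises no member of $\mathcal H$.

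We give each node of $\Phi$ an approximator with $|J|\le w$. Outside certain exceptional sets of $x$'s and $y$'s, it will satisfy:

- if the node is 1 on $\mathrm{pos}(x)$, then $x_J\in A$;
- if the node is 0 on $\mathrm{neg}(y)$, then $y_J\in B$.

For an input $(C,\xi)$, take $J=\mathrm{vars}(C)$, $A=\{\xi\}$ and $B=\{y:g(\xi,y)\text{ falsifies }C\}$. This is an approximator by (H1). For a constant, take $J=\emptyset$ and make exactly one side empty.

At a gate, extend the two incoming rectangles to $J=J_1\cup J_2$ by leaving the new coordinates unrestricted. Take $(A_1\cap A_2)\times(B_1\cup B_2)$ for AND, and $(A_1\cup A_2)\times(B_1\cap B_2)$ for OR. The two implications are preserved. Every pair in the new rectangle belongs to an incoming rectangle, so (H2) shows that we have an approximator.

While $|J|>w$, apply Lemma 3.5, and declare the inputs lost in its first item exceptional. Each result is again an approximator. Indeed, suppose $A'\times B'$ realised a member of $\mathcal H$. That member assigns fewer than $2w$ variables, so (H3) extends it to coordinate $i$ within $\mathcal H$. This extension would be realised by $A\times B$, a contradiction.

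Each gate needs at most $w$ eliminations, each costing at most $w^{-D-1}$. The exceptional sets thus have total measure at most $Sw^{-D}$.

Let $(J,A,B)$ be the output approximator. By (H2) and (H3), some $z\in\mathcal H$ has domain $J$. A uniform pair with pattern $z$ has uniform marginals and never lies in $A\times B$. Hence $\mu(A)+\mu(B)\le1$, and
$$\Pr[\Phi(\mathrm{pos}(x))=1]+\Pr[\Phi(\mathrm{neg}(y))=0]\le1+Sw^{-D}.\qquad∎$$

## 4 A Shallow Formula for Clique

### 4.1 The Formula $F_{G,k}$

We adapt the layered refutation formulas of [CdRGS26, dR21, CdR25]. In [CdRGS26], a leaf names a violated axiom, and the cost of reading this name grows with the instance. Here a leaf names one of $\binom k2$ pairs, so the depth depends only on $k$.

**Structure.** Let $G$ be a loopless graph on $[v]$, let $3\le k\le v$, and fix $\Gamma$ as in Section 2.3. There are layers $0,\dots,k$, each with $v^2$ blocks. An active block in layer $i$ holds a sequence of $i$ vertices. For each possible next vertex, it points to a block holding the extended sequence. An active block in layer $k$ selects two non-adjacent entries of its sequence.

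**Variables.**

- $\mathsf{on}_{i,b}$ says that block $b$ of layer $i$ is active.
- $\mathsf{has}_{i,b,j,p}$, for $1\le j\le i$, says that its $j$th vertex is $p$.
- $\mathsf{ptr}_{i,b,p}$, for $1\le i\le k$, consists of three bits. It selects a neighbour, in layer $i$, of the slot $(b,p)$ of layer $i-1$.
- $\mathsf{sel}_{b,\pi}$ is defined for each node $\pi$ of a fixed balanced binary tree whose leaves are the pairs $j<j'$ in $[k]$. At the root it is the variable $\mathsf{on}_{k,b}$.

**Clauses.** There is a unit clause $\mathsf{on}_{0,1}$. For all $i,b,p,\gamma$, writing $b'=\Gamma(b,p,\gamma)$, we include
$$
\begin{aligned}
[\mathsf{ptr}_{i,b,p}=\gamma]\wedge\mathsf{on}_{i-1,b}&\to\mathsf{on}_{i,b'},\\
[\mathsf{ptr}_{i,b,p}=\gamma]\wedge\mathsf{on}_{i-1,b}&\to\mathsf{has}_{i,b',i,p},\\
[\mathsf{ptr}_{i,b,p}=\gamma]\wedge\mathsf{has}_{i-1,b,j,p'}&\to\mathsf{has}_{i,b',j,p'}\qquad(j<i,\ p'\in[v]).
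\end{aligned}
$$
For each block $b$, each internal node $\pi$ with children $\pi0,\pi1$, each pair $j<j'$, and all adjacent $p,p'$, we include
$$\mathsf{sel}_{b,\pi}\to\mathsf{sel}_{b,\pi0}\vee\mathsf{sel}_{b,\pi1},\qquad\neg\big(\mathsf{sel}_{b,(j,j')}\wedge\mathsf{has}_{k,b,j,p}\wedge\mathsf{has}_{k,b,j',p'}\big).$$

### 4.2 The Depth–Width Gap

**Theorem 4.1.** *The formula $F_{G,k}$ has $O(k^2v^4)$ clauses, each of width at most 5. Moreover:*

1. *if $G$ has a $k$-clique, then $F_{G,k}$ has depth $O(k)$;*
2. *if $G$ has no $k$-clique and $\Gamma$ expands, then $F_{G,k}$ is $v$-consistent.*

*Proof.* The size and width are immediate from the construction. The second item is proved in Appendix B.

For the first, let $p_1,\dots,p_k$ be a clique. Starting from $b_0=1$, query $\mathsf{ptr}_{i,b_{i-1},p_i}$ to find $b_i$, for $i=1,\dots,k$. Next query every $\mathsf{on}_{i,b_i}$. Unless a clause is already falsified, all of them are 1.

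Descend the selection tree of $b_k$, querying both children at each step. This either falsifies a clause or reaches a selected pair $(j,j')$. Now query $\mathsf{has}_{i,b_i,j,p_j}$ for $j\le i\le k$, and do the same for $j'$. The first zero in either list falsifies a pointer clause. If there is no zero, a clause of the last type is falsified, because $p_j$ and $p_{j'}$ are adjacent. We have made $O(k)$ queries. ∎

## 5 Learning Lower Bounds

### 5.1 Hardness of Gap Learning

**Theorem 5.1.** *For every $c\ge1$ there are constants $a\ge1$ and $v_0$, and a randomised polynomial-time algorithm, with the following property. Given a graph $G$ on $v\ge v_0$ vertices and $3\le k\le v$, it outputs a circuit that samples labelled examples of dimension $n=v^7$, such that:*

1. *if $G$ has a $k$-clique, a monotone formula of size at most $2^{ak}$ agrees with every example;*
2. *otherwise, with probability $1-O(1/v)$ over the construction, every monotone circuit of size at most $n^c$ has accuracy at most $1/2+n^{-c}$.*

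*Proof.* Take the gadget of Theorem 3.1 for $D=28c$, and construct $F_{G,k}$ with a random $\Gamma$. The sampler outputs $(\mathrm{pos}(x),1)$ or $(\mathrm{neg}(y),0)$ with equal probability, for uniform $x,y$. These inputs have $O(k^2v^4(2m)^5)$ bits, which is at most $v^7$ for large $v$. We pad them with zeros.

The first item follows from Theorems 4.1 and 3.1, because $m$ is constant. For the second, assume that $\Gamma$ expands and put $w=\lfloor v/2\rfloor\ge n^{1/14}$. Theorem 3.1 bounds the advantage by $n^cw^{-D}\le n^{-c}$. ∎

### 5.2 From Gap Learning to PAC-Learning

Fix $c$, and let $a$ be the constant of Theorem 5.1 for $c+1$.

**Lemma 5.2.** *A $c$-learner for monotone formulas of size $2^{ak}$ in dimension $n=v^7$, running in time $T$, gives a bounded-error algorithm for $k$-Clique on $v$ vertices running in time $T\cdot n^{O(c)}$.*

*Proof.* Apply Theorem 5.1 with $c+1$, and run the learner for $T$ steps on the resulting examples. Reject unless it outputs a monotone circuit of size at most $n^c$. Estimate the accuracy of this circuit on $\lceil n^{2c+1}\rceil$ fresh examples, and accept if the estimate is at least $1/2+n^{-c}/2$.

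By Hoeffding's inequality, we accept with probability at least $2/3-o(1)$ if there is a clique, and with probability $o(1)$ otherwise. A constant number of repetitions gives bounded error. ∎

*Proof of Theorem 1.1.* Suppose a learner runs in time $f(s)n^{c-1}$. Given $(G,k)$, put $s=\lceil2^{ak}\rceil$ and add isolated vertices until $n\ge f(s)$. The learner is then a $c$-learner, and Lemma 5.2 gives a fixed-parameter algorithm for Clique.

For the second item, suppose that $s(n)$ is unbounded and has a polynomial-time learner. This is a $c$-learner for some $c$. Add isolated vertices until $s(v^7)\ge2^{ak}$. The number required is bounded by a computable function of $k$, so Lemma 5.2 again gives a fixed-parameter algorithm.

If $s$ is bounded, there are only polynomially many candidate formulas. Finding one consistent with a sufficiently large sample is a polynomial-time PAC-learner, by the usual union bound. ∎

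*Proof of Theorem 1.2.* Put $k(v)=\lfloor\log s(v^7)/a\rfloor$. If $s_0\ge2^{3a}$, then $3\le k(v)\le7\log v$ for all $v$ above some constant $v_1\ge v_0$.

Given a 3-colouring instance on $\ell$ vertices, choose the least $v>v_1$ satisfying
$$k(v)\cdot3^{\lceil\ell/k(v)\rceil}\le v.$$
Write $k=k(v)$, and split the instance into $k$ groups of at most $\lceil\ell/k\rceil$ vertices. Form a graph $G$ with one vertex for each group and each proper colouring of that group. Join two vertices if they come from different groups and their colourings are jointly proper. Pad $G$ to $v$ vertices. It has a $k$-clique exactly when the instance is 3-colourable.

For large $\ell$, the minimality of $v$ gives $k(v-1)\log v=O(\ell)$. Smoothness gives $k\le2k(v-1)+1$. Hence $k\log v=O(\ell)$, with an absolute implied constant.

A learner running in time $n^{\delta\log s(n)}$ would therefore decide the instance, by Lemma 5.2, in time
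$$n^{\delta\log s(n)+O(c)}=2^{O(a\delta+c/k)\,\ell}.$$
Since $k\ge\lfloor\log s_0/a\rfloor$, choosing $\delta$ small and $s_0$ large contradicts rETH. ∎

### 5.3 From Gap Learning to Approximating Circuit Size

*Proof of Theorem 1.3.* We use the sampling step of [CdRGS26]. Apply Theorem 5.1 with an integer $c\ge3/\varepsilon$, put $s=\lceil2^{ak}\rceil$, and draw $n^{c+1}$ examples. Their total length is $N\le n^{c+3}$, so $N^{1-\varepsilon}\le n^c$.

If there is a clique, the small formula agrees with the whole list. Otherwise, suppose the second item of Theorem 5.1 holds. Each monotone circuit of size at most $n^c$ then agrees with more than 51% of the list with probability $\exp(-\Omega(n^{c+1}))$. There are $\exp(O(n^c\log n))$ such circuits, so a union bound completes the reduction.

For the rETH bound, use this reduction in place of Lemma 5.2 in the preceding proof, with $s$ constant. ∎

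## References

- **[AD08]** A. Atserias, V. Dalmau. A combinatorial characterization of resolution width. *JCSS*, 2008.
- **[AKL09]** V. Arvind, J. Köbler, W. Lindner. Parameterized learnability of juntas. *Theoretical Computer Science*, 2009.
- **[AM20]** A. Atserias, M. Müller. Automating resolution is NP-hard. *JACM*, 2020.
- **[BK23]** P. Beame, S. Koroth. On disperser/lifting properties of the Index and Inner-Product functions. *ITCS*, 2023.
- **[Bsh23]** N. Bshouty. Superpolynomial lower bounds for learning monotone classes. arXiv:2301.08486.
- **[CdR25]** G. Carenini, S. de Rezende. On the automatability of tree-like $k$-DNF resolution. *CCC*, 2025.
- **[CdRGS26]** B. Cavalar, S. de Rezende, M. Gray, R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331.
- **[Con19]** G. Conforti. A second order equation for Schrödinger bridges with applications to the hot gas experiment and entropic transportation cost. *Probability Theory and Related Fields*, 2019.
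- **[DFR08]** I. Dinur, E. Friedgut, O. Regev. Independent sets in graph powers are almost contained in juntas. *GAFA*, 2008.
- **[dR21]** S. de Rezende. Automating tree-like resolution in time $n^{o(\log n/\log\log n)}$ is ETH-hard. *LAGOS*, 2021.
- **[dRV25]** S. de Rezende, M. Vinyals. Lifting with colourful sunflowers. *CCC*, 2025.
- **[FFP88]** P. Feldman, J. Friedman, N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.*, 1988.
- **[FR18]** E. Friedgut, O. Regev. Kneser graphs are like Swiss cheese. *Discrete Analysis*, 2018.
- **[GGKS20]** A. Garg, M. Göös, P. Kamath, D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 2020.
- **[GP18]** M. Göös, T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM J. Comput.*, 2018.
- **[Hir22]** S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.
- **[ILO20]** R. Ilango, B. Loff, I. Oliveira. NP-hardness of circuit minimization for multi-output functions. *CCC*, 2020.
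- **[IPZ01]** R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- **[KST23]** C. Koch, C. Strassle, L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. *SODA*, 2023.
- **[PR17]** T. Pitassi, R. Robere. Strongly exponential lower bounds for monotone computation. *STOC*, 2017.
- **[Raz85]** A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 1985.
- **[Var26]** G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.

## A Proof of the Bridge Inequality for One Coordinate

Throughout this appendix, implied constants are absolute, and $m$ exceeds an absolute constant. Let $Q=fhP$ be a bridge on one coordinate, and put $\kappa=K(x)+K(y)$. The desired inequality is continuous in $Q$, so we may assume $f,h>0$.

We write $\psi(p)=p\ln p-p+1\ge0$. A distribution with density $p$ relative to $P$ has divergence $\mathbb E_P\psi(p)$.

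### A.1 The Literal Given the Table

For $\xi\in y$, define
$$\varphi_y(\xi)=Q(x=\xi\mid y)=\frac{f(\xi)}{W_y},\qquad W_y=\sum_{\xi\in y}f(\xi),$$
and put
$$\Delta=\mathbb E_{y\sim Q}\sum_{\xi\in y}\Big(\varphi_y(\xi)-\frac1m\Big)^2.$$

**Lemma A.1.** $\Delta=O(\kappa/\ln m)$.

*Proof.* **Case 1: $\kappa\ge10^{-4}$.** Let $T$ consist of $\ell=\lceil\sqrt m\rceil$ literals with the largest values of $f$. If $x\notin T$ and $|y\cap T|\ge\ell/4$, then $\varphi_y(x)\le4/\ell$.

Under $P$, the event $x\in T$ has probability $\ell/(2m)$. The variable $|y\cap T|$ has mean $\ell/2$ and variance at most $\ell/4$, so it is below $\ell/4$ with probability at most $4/\ell$. By (K3), each of these two events has $Q$-probability $O((\kappa+1)/\ln m)$. Therefore
$$\Delta\le\mathbb E_Q\varphi_y(x)\le\frac4\ell+O\Big(\frac{\kappa+1}{\ln m}\Big)=O\Big(\frac\kappa{\ln m}\Big).$$

**Case 2: $\kappa<10^{-4}$.** Let $\chi(t)=(t-1)/(t+1)$. Multiplying $f$ and dividing $h$ by the same constant, we arrange that $\mathbb E_P\chi(f(x))=0$. Put
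$$a=\chi(f(x)),\qquad b=\chi(1/h(y)),\qquad V=\mathbb E_Pa^2+\mathbb E_Pb^2.$$
We first show that $V\le64\kappa$.

The identity $\chi(t)-\chi(t')=2(t-t')/((t+1)(t'+1))$ shows that $a-b$ has the sign of $fh-1$, and that $|a-b|\le2|fh-1|$. Using (K3),
$$\mathbb E_P(a-b)^2\le2\,\mathbb E_P[(fh-1)(a-b)]=2(\mathbb E_Q-\mathbb E_P)(a-b)\le16\kappa+V/4.$$
On the other hand, $\mathbb E_P[a\mid y]$ is an average of $m$ independent variables. It has mean zero and variance at most $\mathbb E_Pa^2/m$. By Cauchy–Schwarz, $2|\mathbb E_Pab|\le V/\sqrt m\le V/2$. Hence $\mathbb E_P(a-b)^2\ge V/2$, which gives $V\le64\kappa$.

Since $|\chi|\ge1/3$ outside $(1/2,2)$, each of the events $f(x)\le1/2$ and $h(y)\le1/2$ has $P$-probability at most $9V<1/4$. Every table contains half of all literals, and every literal lies in half of all tables. It follows that, for all $x$ and $y$,
$$W_y\ge\frac m4,\qquad p(x):=\frac{Q(x)}{P(x)}=f(x)\,\mathbb E_P[h\mid x]\ge\frac{f(x)}4.$$
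The mean of $\varphi_y$ over $\xi\in y$ is $1/m$. Centring it at $1/W_y$ instead can only increase the sum of squares, so
$$\Delta\le\max_y\sum_{\xi\in y}\frac{(f(\xi)-1)^2}{W_y^2}\le\frac{32}m\,\mathbb E_P(f-1)^2.$$
Where $f\le8$, we have $(f-1)^2\le81a^2$. Where $f>8$, we have $2<p\le2m$, and therefore $(f-1)^2\le16p^2=O(m/\ln m)\,\psi(p)$. Thus
$$\Delta=O(V/m)+O(K(x)/\ln m)=O(\kappa/\ln m).\qquad∎$$

### A.2 The Transversal

The next lemma is a hypercontractive inequality in entropy form. Its tensorisation over rows is standard.

**Lemma A.2.** *There is $\lambda=O(\log q)$ such that every distribution on pairs $\tau\subseteq y$ satisfies*
$$K(\tau)\le\lambda\big(K(\tau\mid y)+K(y)/q\big).$$

*Proof.* First suppose there is only one row, so that $\tau$ is a single literal. Draw $y$ from the given distribution, and let $\tau'$ be a uniform literal of $y$. By data processing, the divergence of $\tau$ from $\tau'$ is at most $K(\tau\mid y)$. The divergence of $\tau'$ from uniform is $q^{-1}\sum_jK(y_j)\le K(y)/q$.

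The squared Hellinger distance $\sum(\sqrt\nu-\sqrt{\nu'})^2$ is at most the divergence, and its square root is a metric. So the density $p$ of $\tau$ relative to uniform satisfies
$$\mathbb E_P(\sqrt p-1)^2\le2\big(K(\tau\mid y)+K(y)/q\big).$$
For $0\le p\le2q$ we have $\psi(p)=O(\log q)(\sqrt p-1)^2$. This proves the claim for one row. We rewrite it as
$$K(\tau)+\lambda(1-1/q)K(y)\le\lambda K(\tau,y).$$

For $r$ rows, apply this inequality to each row, conditioned on both $\tau$ and $y$ in all earlier rows. Then average and sum. The rows are independent under $P$, and the right sides add up to $\lambda K(\tau,y)$. By (K1), the left sides add up to at least $K(\tau)+\lambda(1-1/q)K(y)$. ∎

### A.3 Choosing the Parameters

Extend $Q=fhP$ to include $\tau$ and the coin that chooses the type of $u$. The coin remains independent of $(x,\tau,y)$, so
$$K(u)=\theta K(x)+(1-\theta)K(\tau).$$
For fixed $y$,
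$$\frac{Q(\tau\mid y)}{P(\tau\mid y)}=q\sum_{\xi\in\tau}\varphi_y(\xi).$$
Under $P(\cdot\mid y)$, this is a sum of $r$ independent terms, one per row. It has mean 1 and variance at most $q\sum_{\xi\in y}(\varphi_y(\xi)-1/m)^2$. Since $\psi(p)\le(p-1)^2$, we get $K(\tau\mid y)\le q\Delta$. Lemmas A.1 and A.2 now give
$$K(u)\le\Big(\theta+O\Big(\frac{\log q}q\Big)+O\Big(\frac{q\log q}{\ln(rq)}\Big)\Big)\kappa.$$
Choose $\theta=1/(3L)$. Then choose $q$, and finally $r$, to be powers of two large enough that the other two terms are each at most $1/(3L)$. This completes the proof of Lemma 3.2. ∎

## B Proof of the Lower Bound for the Clique Formula

Assume that $\Gamma$ expands and that $G$ has no $k$-clique. We show that $F_{G,k}$ is $v$-consistent.

### B.1 Maintaining a Matching

We use a variant of the online matching argument of [FFP88]. A *state* consists of a set $R$ of *settled* blocks and a matching, along edges of $\Gamma$, from some slots into $R$. For a set $T$ of slots, let $\Gamma'(T)$ be its set of neighbours outside $R$.

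A state is *good* if $|\Gamma'(T)|\ge|T|$ for every set $T$ of at most $2v$ unmatched slots. The empty state is good.

**Lemma B.1.** *Each of the following operations can be performed on a good state so that it remains good.*

1. *Remove a given block from $R$, together with its matching edge if it has one.*
2. *If $|R|<v$, match a given unmatched slot to one newly settled block.*
3. *If $|R|<v$, settle a given block outside $R$, either leaving it unmatched or matching it to a previously unmatched slot.*

*Proof.* In the first operation, no set loses a neighbour. A set containing the released slot also gains the released block, so the state remains good.

Now assume $|R|<v$. Call a set $T$ of at most $2v$ unmatched slots *tight* if $|\Gamma'(T)|=|T|$. Expansion gives $|T|\ge2|T|-|R|$, so tight sets have fewer than $v$ elements. For tight $T,T'$,
$$|T|+|T'|\le|\Gamma'(T\cup T')|+|\Gamma'(T\cap T')|\le|\Gamma'(T)|+|\Gamma'(T')|=|T|+|T'|.$$
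Hence their union and intersection are tight, and $\Gamma'(T\cap T')=\Gamma'(T)\cap\Gamma'(T')$.

Matching a slot $e$ to a new block $b$ preserves goodness provided that every tight set adjacent to $b$ contains $e$.

For the second operation, let $T$ be the union of all tight sets avoiding $e$. Goodness, applied to $T\cup\{e\}$, gives a neighbour $b\in\Gamma'(\{e\})\setminus\Gamma'(T)$. Match $e$ to $b$.

For the third operation, leave $b$ unmatched if no tight set is adjacent to it. Otherwise, the intersection of all tight sets adjacent to $b$ is itself adjacent to $b$. Match $b$ to a neighbour in that intersection. ∎

### B.2 The Family of Partial Assignments

A *configuration* has one good state for each $i\in[k]$, matching slots of layer $i-1$ to blocks of layer $i$. All blocks of layer 0 count as settled. If $b'$ is matched to the slot $(b,p)$, we call $b$ its *parent*, and we require $b$ to be settled.

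Give every block of layer 0 the empty sequence as its *label*. If $b'$ is matched to $(b,p)$ and $b$ has a label, give $b'$ that label followed by $p$. All other settled blocks are unlabelled.

A configuration defines a partial assignment as follows.

- The pointer of a matched slot is the first $\gamma$ that leads to its partner.
- For an unlabelled settled block, all $\mathsf{on}$, $\mathsf{has}$ and $\mathsf{sel}$ variables are 0.
- For a labelled block, $\mathsf{on}$ is 1 and the $\mathsf{has}$ variables describe its label exactly. In layer $k$, the $\mathsf{sel}$ variables are 1 precisely on the path to the first pair of non-adjacent entries. Such a pair exists because $G$ has no $k$-clique.

No clause is falsified. The unit clause holds. If the premises of a pointer clause are assigned true, its source block is labelled and its target carries the extended label, so the conclusion holds. The remaining clauses hold by the choice of the selected pair.

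Let $\mathcal H$ consist of all restrictions of these partial assignments. It satisfies (H1) and (H2).

For (H3), take $\rho\in\mathcal H$ with fewer than $v$ variables, and a configuration that defines it. Associate each variable of $\rho$ with a block: its own block, or the partner of its slot in the case of a pointer bit. In layers $1,\dots,k$, remove all settled blocks except these and their ancestors. By Lemma B.1, the result is a configuration. It still agrees with $\rho$, and it has fewer than $v$ settled blocks in each of these layers.

If the requested variable is now unassigned, use the second or third operation in the appropriate layer. If this gives a new block an unsettled parent, settle that parent by the third operation, and continue towards layer 0. Each layer is changed at most once, so Lemma B.1 applies at every step.

Previously settled blocks keep their matching edges and ancestors, and hence their labels. The new configuration therefore extends $\rho$ to the requested variable. This proves (H3) and completes the proof of Theorem 4.1. ∎
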